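Claude

*Autonomous unpublished manuscript*

Statistics

# Merging information from arbitrarily many samples: sharp risk bounds for semiparametric projection density estimation

**Abstract**

A density is estimated from $N$ direct observations and from $m-1$ auxiliary samples linked to it by a density ratio model. The density and the weight function are bounded above and away from zero. We bound the quadratic risk of a projection estimator uniformly in $m$ and in the sample sizes, which may all equal one, with no identifiability or differentiability condition. The bound combines the one available for known parameters with a remainder that depends on the design only through $N$. For each weight function, the order of this remainder cannot be improved uniformly over designs. We then consider polynomial exponential tilts of degree $d$ on an interval, with auxiliary samples of size $r$ and a total size between $N^{1+\delta}$ and $N^{1/\delta}$. There we find the optimal remainder with its exact constant. It is of order $1/N$ if $r>d$. If $r\le d$ and the density is continuous, it is equivalent to $(d+1-r)\log N/(2N\log\log N)$ times the mean of the density under the arcsine law.

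**Résumé**

**Fusion d'un nombre arbitraire d'échantillons : bornes de risque optimales pour l'estimation de la densité par projection.** La densité et le poids étant majorés et minorés par des constantes positives, nous bornons le risque quadratique uniformément en le nombre et la taille des échantillons auxiliaires. Le terme de reste est d'ordre optimal parmi les bornes uniformes. Sa constante exacte est obtenue pour des poids exponentiels polynomiaux, des échantillons auxiliaires de même taille fixe et un effectif total polynomial en celui de l'échantillon cible.

## Version française abrégée

Lorsque les échantillons sont petits et nombreux, leurs paramètres ne peuvent pas être estimés séparément. Nous estimons seulement le rapport entre la densité moyenne des données et la densité cible. Sous les hypothèses de bornitude (3), le coût de cette étape est donné par une entropie locale (Théorèmes 4.1 et 4.3). Dans le cadre polynomial (P), nous en calculons un équivalent (Théorème 4.4 et Corollaire 4.5). L'estimateur fondé sur la vraisemblance empirique peut, lui, ne pas converger (Proposition 4.6).

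## 1. Introduction

Let $x_{i1},\dots,x_{in_i}$, $i=1,\dots,m$, be independent samples with densities $g_i$ relative to a probability measure $\mu$. Put $g=g_m$, $N=n_m$ and $n=\sum_i n_i$. The samples are linked by

$$g_i(x)=\frac{w(x,\theta_i)\,g(x)}{\int w(\cdot,\theta_i)\,g\,d\mu},\qquad \theta_i\in\Theta,\quad i<m,\tag{1}$$

where $w$ is known, while $g$ and the $\theta_i$ are not. The denominator plays the role of the usual intercept.

Expand $g=\sum_j a_je_j$ in an orthonormal basis of $L^2(\mu)$, with norm $\|\cdot\|$, and let $b_k=\sum_{j>k}a_j^2$. Aubin and Leoni-Aubin [1, Theorem 4.1] estimate the first $k$ coefficients with empirical likelihood weights. Under classical regularity conditions they obtain the risk

$$b_k+O(k/n).\tag{2}$$

Kernel versions were studied in [3,7]. For one sample with a known bias, sharp minimax results are due to Efromovich [5]. More recently, Zhang and Chen [20] and Chen [2] showed that one very large auxiliary sample yields parametric accuracy in $N$. All these results concern a fixed number of samples, and [20] raises the question of what happens as $m\to\infty$.

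If $N$ is comparable to $n$, the last sample alone already achieves (2). Merging can change the order of the risk only when $N\ll n$, as is typical when there are many samples. The $\theta_i$ are then incidental parameters in the sense of Neyman and Scott [13].

This Note determines what replaces (2) when $m$ is unrestricted. We normalize $\int w(\cdot,\theta)d\mu=1$, which leaves (1) unchanged, and assume that for some $A,B>1$

$$A^{-1}\le w\le A,\qquad g\in\mathcal G:=\{\text{densities with values in }[B^{-1},B]\}.\tag{3}$$

We prove the bound $b_k+O(k/n)+O(\varepsilon_N^2)$ for all designs, where $\varepsilon_N$ measures the size of the convex hull of the weights. The last term cannot be reduced uniformly over designs. For polynomial tilts and polynomially many samples of a fixed size $r$, we compute the best remainder exactly, as a function of $r$.

Section 2 deals with the estimation of the weights and Section 3 defines the density estimators. The risk bounds are stated and proved in Section 4. Section 5 discusses their scope.

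## 2. Inference on the pooled density ratio

The average density of the pooled data is $Wg$, where

$$W=\sum_{i=1}^m\frac{n_i}{n}\frac{g_i}{g}\in[A^{-2},A^2].$$

The classical weights for biased samples are proportional to $1/W$ (see [19]). We estimate $W$ without estimating any $\theta_i$. To do so we view it as a mixture, in the spirit of [10], and use the least squares contrast of [9]. The analysis relies on Le Cam's local entropy [11], whose monotonicity for convex classes is exploited in [16].

Let $\mathcal K$ be the convex hull of $\{w(\cdot,\theta):\theta\in\Theta\}$. Let $e^{D(\varepsilon)}$ be the supremum of the cardinalities of the subsets of $\mathcal K$ whose pairwise distances lie in $(\varepsilon/4,\varepsilon]$. Contracting such a set towards one of its points shows that $D$ is nonincreasing. Define

$$\varepsilon_N=\inf\{\varepsilon>0:\ 1+D(\varepsilon)\le N\varepsilon^2\}\ \ge N^{-1/2}.$$

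The function $W$ belongs to

$$\mathcal W=\{U=N/n+\lambda V:\ 0\le\lambda\le A,\ V\in\mathcal K,\ U\ge A^{-2}\}.$$

Put $\varepsilon=4A\varepsilon_N$, and let $\mathcal N$ be a maximal subset of $\mathcal W$ with pairwise distances greater than $\varepsilon$.

Give each observation an independent label $\iota_{ij}$, uniform on $\{1,2\}$. For $\iota=1,2$, set

$$\hat P_\iota=\frac2n\sum_{i,j}\mathbf 1_{\{\iota_{ij}=\iota\}}\delta_{x_{ij}},\qquad \hat G_\iota=\frac2N\sum_{j}\mathbf 1_{\{\iota_{mj}=\iota\}}\delta_{x_{mj}}.$$

Let $\hat W_\iota$ minimize $\gamma_\iota(U)=\hat G_\iota(U^2)-2\hat P_\iota(U)$ over $\mathcal N$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

**Lemma 2.1.** *Under (3), $\mathbb E\|\hat W_\iota-W\|^2\le C\varepsilon_N^2$, where $C$ depends only on $A$ and $B$.*

**Proof.** A subset of $\mathcal K$ of diameter at most $t$ splits into at most $e^{D(t)}$ parts of diameter at most $t/2$. By iteration, a $t$-separated subset of diameter at most $2^jt$ has at most $e^{jD(t)}$ points.

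Consider the points of $\mathcal N$ within $2^j\varepsilon$ of $W$, for $j\ge1$. Their values $\lambda=\int U\,d\mu-N/n$ fall into at most $C2^j$ intervals of length $\varepsilon/(4A)$. Within one interval, replace $\lambda$ by a common $\lambda_0\in(0,A]$, which moves each point by at most $\varepsilon/4$. The corresponding functions $V$ are $t$-separated and have diameter at most $2^{j+3}t$, where $t=\varepsilon/(2\lambda_0)\ge2\varepsilon_N$. Hence there are at most $\exp(CjN\varepsilon^2)$ points in all. In particular, $\mathcal N$ is finite.

Choose $U_0\in\mathcal N$ with $\|U_0-W\|\le\varepsilon$. We have

$$\mathbb E\gamma_\iota(U)=\int(U-W)^2g\,d\mu-\int W^2g\,d\mu.$$

If $t=\|U-W\|\ge2B\varepsilon$, then $\gamma_\iota(U)-\gamma_\iota(U_0)$ has mean at least $t^2/(2B)$. It is a sum of independent terms bounded by $C/N$, with total variance at most $Ct^2/N$. By Bernstein's inequality, it is nonpositive with probability at most $e^{-cNt^2}$. For $j$ larger than a constant, a union bound gives

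$$\mathbb P(2^{j-1}\varepsilon<\|\hat W_\iota-W\|\le2^j\varepsilon)\le\exp\{(Cj-c4^j)N\varepsilon^2\}.$$

Since $N\varepsilon^2\ge1$, summing over $j$ proves the lemma. □

## 3. Two semiparametric density estimators

Write $e=(e_1,\dots,e_k)$ and $a=(a_1,\dots,a_k)$. We assume that, for a fixed $M$,

$$\sup_x|e(x)|^2\le Mn.\tag{4}$$

This holds for the uniformly bounded bases of [1] whenever $k\le n$.

The first estimator applies to every design. It exchanges the two halves of the data, as in [15]:

$$\hat g=\hat a\cdot e,\qquad \hat a=\tfrac12\{\hat P_1(e/\hat W_2)+\hat P_2(e/\hat W_1)\}.\tag{5}$$

The second estimator also uses the fact that observations in one sample share a parameter. It is defined in the following setting, where $d=2$ gives the tilt suggested by normal populations.

**(P)** *The measure $\mu$ is uniform on $I=[-1,1]$, and $w(x,\theta)\propto e^{\theta\cdot T(x)}$ with $T(x)=(x,\dots,x^d)$. The set $\Theta\subset\mathbb R^d$ is compact with nonempty interior. Moreover $n_1=\dots=n_{m-1}=r$ and $N^{1+\delta}\le n\le N^{1/\delta}$. Here $d,r,\Theta$ and $\delta>0$ are fixed, and $N\to\infty$.*

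Put

$$q=(d+1-r)_+,\quad \ell=\frac{\log N}{2\log\log N},\quad \eta=\frac1{\sqrt{\log\log N}},\quad L=\begin{cases}\lceil(q+2\eta)\ell\rceil,&q\ge1,\\ d,&q=0.\end{cases}$$

For $x\in I^r$, let $S(x)=\sum_{j=1}^rT(x_j)$. Given $g\in\mathcal G$ and a probability $\Pi$ on $\Theta$, write $c_g(\theta)=\int e^{\theta\cdot T}g\,d\mu$ and

$$H(z)=\int\frac{e^{\theta\cdot z}}{c_g(\theta)^r}\,d\Pi(\theta),\qquad V(x)=\int\frac{e^{\theta\cdot T(x)}}{c_g(\theta)}\,d\Pi(\theta).$$

The density $F=g^{\otimes r}H(S)$ on $I^r$ has all its marginals equal to $f=gV$. We identify densities with measures. From now on, $H,V,F,f$ refer to the true $g$ and to the empirical law $\Pi$ of $\theta_1,\dots,\theta_{m-1}$. Let $\hat F$, $\hat f$ and $\hat G$ be the empirical measures of the auxiliary $r$-tuples, of the individual auxiliary observations, and of the last sample.

For a signed measure $\nu$ on $I$ or $I^r$, put

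$$\|\nu\|_*=\sup\{|\nu(\varphi)|:\ \|\varphi\|_{C^r}\le1\},$$

where $\|\varphi\|_{C^r}$ is the largest uniform norm of a derivative of order at most $r$. Fix a countable list of pairs $(g_*,\Pi_*)$ whose images $(F_*,g_*)$ are dense, for this norm, among all such images. Select the first pair satisfying

$$\|\hat F-F_*\|_*\le\frac{2\log N}{\sqrt n},\qquad \|\hat G-g_*\|_*\le\frac{2\log N}{\sqrt N}.\tag{6}$$

Next, find the polynomial $\hat Q$ of degree at most $L$ that solves the linear equations

$$\hat f(x^l\hat Q/V_*)=\hat G(x^l),\qquad l=0,\dots,L.\tag{7}$$

This step is a calibration in the sense of [4]; a related moment correction appears in [6]. Finally, set

$$\check g=\check a\cdot e,\qquad \check a=\hat f(e\,\hat Q/V_*).\tag{8}$$

We replace $\hat Q/V_*$ by $1$ if (6) has no solution, if (7) is singular, or if $\sup_I|\hat Q/V_*|>N$.

## 4. Risk bounds and asymptotic results

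Let

$$\Lambda_k=\int|e|^2\,\frac gW\,d\mu,\qquad\text{so that}\qquad \frac{k}{A^2B}\le\Lambda_k\le A^2Bk.$$

The quantity $\Lambda_k/n$ is the usual variance bound for the estimator that knows all the true ratios.

**Theorem 4.1.** *Under (3) and (4), for all $m$, all sample sizes and all $\theta_i\in\Theta$,*

$$\mathbb E\|\hat g-g\|^2\le b_k+\Big(\sqrt{\Lambda_k/n}+C\varepsilon_N\Big)^2,$$

*where $C$ depends only on $A$, $B$ and $M$.*

**Proof.** The vector $\tilde a=n^{-1}\sum_{i,j}(e/W)(x_{ij})$ has mean $a$, and independence gives $\mathbb E|\tilde a-a|^2\le\Lambda_k/n$. With $\Delta_\iota=1/\hat W_\iota-1/W$, we have

$$\hat a-\tilde a=\tfrac12\{\hat P_1(e\Delta_2)+\hat P_2(e\Delta_1)\}.$$

Condition on all the labels and on the observations labelled $2$. Then $\Delta_2$ is fixed, and the mean measure of $\hat P_1$ has a density bounded by $2A^2B$. By Bessel's inequality, the conditional mean of $\hat P_1(e\Delta_2)$ has squared norm at most $C\|\Delta_2\|^2$. By (4), the sum of its conditional variances is at most

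$$\frac Cn\int|e|^2\Delta_2^2\,d\mu\le C\|\Delta_2\|^2.$$

Now $|\Delta_2|\le A^4|\hat W_2-W|$. Lemma 2.1 and symmetry therefore give $\mathbb E|\hat a-\tilde a|^2\le C\varepsilon_N^2$. We conclude by Minkowski's inequality and the identity $\|\hat g-g\|^2=b_k+|\hat a-a|^2$. □

Thus, whenever $\varepsilon_N^2=o(k/n)$, the bound for known parameters is reached with leading constant one, even if no $\theta_i$ can be estimated consistently.

When $k\le N\varepsilon_N^2$, one may use the last sample alone, with risk at most $b_k+Bk/N$. The combined rule has risk at most $b_k+C\{k/n+\min(\varepsilon_N^2,k/N)\}$. For $N\asymp n$, this recovers (2) under (3) and (4) only.

**Corollary 4.2.** *Assume (3) and (4), with $\Theta\subset\mathbb R^d$ bounded. The following bounds hold uniformly in $m,n_1,\dots,n_{m-1}$.*

(i) *If $\theta\mapsto w(\cdot,\theta)$ is Lipschitz into $L^2(\mu)$, then*

$$\mathbb E\|\hat g-g\|^2\le b_k+O\Big(\frac kn+N^{-(d+2)/(2d+2)}\Big).$$

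(ii) *If $w\propto e^{\theta\cdot T}$ for an arbitrary bounded statistic $T$, then*

$$\mathbb E\|\hat g-g\|^2\le b_k+O\Big(\frac kn+\frac1N\Big(\frac{\log N}{\log\log N}\Big)^d\Big).$$

**Proof.** (i) The convex hull of a uniformly bounded class with $L^2$ covering numbers $O(t^{-d})$ has metric entropy $O(t^{-2d/(d+2)})$, by [18, Theorem 2.6.9]. This bounds $D(t)$, and hence $\varepsilon_N$.

(ii) Expand the exponential to order $\lceil2\ell\rceil$. For large $N$, the set $\mathcal K$ lies within $N^{-1/2}$ of a linear space of dimension $J=O(\ell^d)$. Projection and a volume comparison give $D(t)\le CJ$ for $t\ge16N^{-1/2}$. Hence $\varepsilon_N^2\le CJ/N$. □

The next result shows that $\varepsilon_N^2$ is the right remainder for each individual weight function. Infima are over all estimators.

**Theorem 4.3.** *Assume (3) with $B\ge A^2$, and suppose that $\mathcal K$ is not a single point. There is $c>0$ such that, for each $N$, some finite set $\mathcal G_N\subset\mathcal G$ satisfies*

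$$\inf_{\tilde g}\ \sup_{g\in\mathcal G_N,\ \theta_i\in\Theta}\mathbb E\|\tilde g-g\|^2\ge c\,\varepsilon_N^2$$

*for every $m$, when $n_1=\dots=n_{m-1}=1$.*

**Proof.** For $V=\sum_l\alpha_lw(\cdot,\vartheta_l)\in\mathcal K$, let $g_V=V^{-1}/\int V^{-1}d\mu\in\mathcal G$. The map $V\mapsto g_V$ is its own inverse, and it is Lipschitz on densities bounded above and below. Hence $\|g_V-g_{V'}\|\asymp\|V-V'\|$.

Under $g_V$, draw the $\theta_i$ independently, giving $\vartheta_l$ a probability proportional to $\alpha_l\int w(\cdot,\vartheta_l)g_V\,d\mu$. Each auxiliary observation then has density proportional to $Vg_V$, so its law is $\mu$ whatever $V$ is. The Kullback divergence between two laws of the full data is therefore at most $CN\|V-V'\|^2$.

Suppose that $N\varepsilon_N^2\ge16$. For $c_0\le1/2$,

$$D(c_0\varepsilon_N)\ge D(\varepsilon_N/2)>N\varepsilon_N^2/4-1\ge N\varepsilon_N^2/8.$$

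We obtain a finite family of at least $\exp(N\varepsilon_N^2/8)\ge e^2$ densities. They are separated by $cc_0\varepsilon_N$, and the divergences are at most $Cc_0^2N\varepsilon_N^2$. For small $c_0$, Fano's inequality gives the claim.

If $N\varepsilon_N^2<16$, apply the two-point bound to points at distance $cN^{-1/2}$ on a fixed segment of $\mathcal K$. □

Since $\mathcal G_N$ is finite and does not depend on $m$, both $b_k$ and $k/n$ can be made arbitrarily small on it. No bound valid for all designs can therefore have a remainder of smaller order.

Under (P), we can find the exact remainder for every $r$. Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $g\,d\mu$, and set

$$\psi_N(g)=\frac1N\sum_{l=1}^{L}\int p_l^2g^2\,d\mu.$$

Each integral lies in $[B^{-1},B]$, so $\psi_N(g)\asymp(1+q\ell)/N$.

**Theorem 4.4.** *Assume (P).*

(i) *Uniformly in $g\in\mathcal G$, in the $\theta_i$, and in $k$ satisfying (4),*

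$$\mathbb E\|\check g-g\|^2\le b_k+(1+o(1))\{\Lambda_k/n+\psi_N(g)\}.$$

(ii) *Let $g_0$ be a density with $B^{-1}<\inf g_0\le\sup g_0<B$, and let $s\ge0$ be an integer. Then*

$$\inf_{\tilde g}\ \sup\ \mathbb E\|\tilde g-g\|^2\ge(1-o(1))\,\psi_N(g_0),$$

*where the supremum is over $\theta_i\in\Theta$ and $g\in\mathcal G$ with $\|g/g_0-1\|_{C^s}\le N^{-1/3}$.*

**Proof.** Write $\tilde O(x)$ for a quantity bounded by $(\log N)^Cx$. We use the following classical facts.

- A polynomial $P$ of degree at most $J$, with $J\ge2$, on a fixed cube satisfies $\|P\|_{C^j}\le J^C\|P\|$ for each fixed $j$ (Markov and Nikolskii). The sum of the moduli of its coefficients, and its modulus on a fixed complex compact set, are at most $C^J\|P\|$.
- Let $\varphi$ be entire, with $|\varphi(z)|\le C\exp(C|z|^p)$. By Cauchy's estimates at radius $J^{1/p}$, its Taylor polynomial of large degree $J$ has error at most
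$$C^JJ^{-J/p}\tag{9}$$
on any fixed compact set.
- Let $\mathcal E_\rho$ be the filled ellipse with foci $\pm1$ and sum of semi-axes $\rho>1$. A polynomial of degree $J$ satisfies $\sup_{\mathcal E_\rho}|P|\le\rho^J\sup_I|P|$. A function holomorphic and bounded by $K$ on $\mathcal E_\rho$ is within $2K\rho^{-J}/(\rho-1)$, on $I$, of a polynomial of degree $J$ (Bernstein).

*Proof of (i). Step 1: the preliminary fit.* Dirac masses are bounded in the Hilbert dual of the Sobolev space of order $r$ on $I$ or $I^r$. The norm of that dual dominates a multiple of $\|\cdot\|_*$. By independence,

$$\mathbb E\|\hat F-F\|_*^2\le\frac Cn,\qquad \mathbb E\|\hat G-g\|_*^2\le\frac CN,\qquad \mathbb E\|e_j(\hat f-f)\|_*^2\le\frac Cn.\tag{10}$$

Let $\Omega$ be the event on which $\|\hat F-F\|_*\le n^{-1/2}\log N$ and $\|\hat G-g\|_*\le N^{-1/2}\log N$. The bounded differences inequality gives $\mathbb P(\Omega^c)\le2e^{-c\log^2N}$. Since $|\check a|^2\le MnN^2$ and $n\le N^{1/\delta}$, the event $\Omega^c$ contributes $o(1/N)$ to the risk.

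We now work on $\Omega$, where all estimates are deterministic and uniform. Condition (6) has a solution there. The measures $F-F_*$, $f-f_*$, $f^{\otimes r}-f_*^{\otimes r}$ and $\hat f-f$ all have norm $\tilde O(n^{-1/2})$.

Let $j\in\{1,r\}$. Suppose that $\varphi$ is entire on $\mathbb C^j$, real on $I^j$, and bounded by $C\exp(C|z|^d)$. If $\|\varphi g^{\otimes j}\|_*\le\zeta$ with $\zeta\ge n^{-1/2}$, we claim that

$$\|\varphi\|_{C^r}=\tilde O(\zeta),\qquad |\varphi|\le e^{C\ell}\zeta\ \text{ on each fixed compact set}.\tag{11}$$

By (9), a real polynomial $P$ of degree $O(\ell)$ approximates $\varphi$ within $\zeta$, both in $C^r$ and on the compact set. Then

$$B^{-j}\|P\|^2\le\int P^2g^{\otimes j}\le C\zeta\|P\|_{C^r}=\tilde O(\zeta)\|P\|.$$

So $\|P\|=\tilde O(\zeta)$, and (11) follows from the polynomial inequalities.

We apply (11) twice. First, $g(V-V_*)=f-f_*+(g_*-g)V_*$. Therefore $u=\log(V/V_*)$ satisfies

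$$\|u\|_{C^r}=\tilde O(N^{-1/2}).\tag{12}$$

Second, put $Y=H(S)V_*^{\otimes r}$ and $Y_*=H_*(S)V^{\otimes r}$. Because $V_*^{\otimes r}F_*=H_*(S)f_*^{\otimes r}$,

$$g^{\otimes r}(Y-Y_*)=V_*^{\otimes r}(F-F_*)-H_*(S)(f^{\otimes r}-f_*^{\otimes r}).$$

Since $e^{C\ell}=N^{o(1)}$ and $n\ge N^{1+\delta}$, we get $Y-Y_*=o(N^{-1/2})$ on complex compact sets. Cauchy's estimates then give, on such sets,

$$Y_*\partial_1Y-Y\partial_1Y_*=o(N^{-1/2}).\tag{13}$$

*Step 2: $u$ is within $o(N^{-1/2})$ of a polynomial of degree $L$ on $I$.* The homogeneous equations $S_{q+1}=\dots=S_d=0$ number at most $r-1$. They have a nonzero solution $\xi\in\mathbb C^r$, and after permuting and scaling we may take $\xi_1=1$. The polynomial map $t\mapsto S(t\xi)$ has degree at most $q$. Define

$$Z(t)=\prod_{j=1}^r(VV_*)(t\xi_j),\qquad h(t)=(HH_*)(S(t\xi)),$$

$$\Phi(t)=T'(t)\cdot(H_*\nabla H-H\nabla H_*)(S(t\xi)).$$

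The functions $V$ and $V_*$ are bounded below on $I$ and have uniformly bounded derivatives nearby. So they have positive real part on a fixed ellipse $\mathcal E_{\rho_0}$, and $u$ is holomorphic there. For $t\in\mathcal E_{\rho_0}$, logarithmic differentiation shows that the left side of (13) at $x=t\xi$ equals $Z(t)\{\Phi(t)-h(t)u'(t)\}$.

There is a uniform $c>0$ such that $|Zh|\ge c$ on $\partial\mathcal E_\rho$ for at least one $\rho\in[(1+\rho_0)/2,\rho_0]$. Indeed, the possible functions $Zh$ form a locally bounded family of entire functions, whose values at $0$ are bounded away from zero. If no such $c$ existed, Montel's theorem would give a nonzero entire limit with a zero on each of these curves, which is impossible.

Fix such a $\rho$. Both $Z$ and $h$ are bounded above, so each is bounded away from zero on $\partial\mathcal E_\rho$. By (13) and the maximum principle,

$$\sup_{\mathcal E_\rho}|\Phi-hu'|=o(N^{-1/2}).\tag{14}$$

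If $q=0$, then $S(t\xi)=0$. So $h$ is constant and $\Phi$ is a polynomial of degree at most $d-1$. Integrating (14) proves the assertion.

If $q\ge1$, then $|\Phi(t)|\le C\exp(C|t|^q)$. Put $L_1=\lceil(q+\eta)\ell\rceil$. We have

$$\ell\log\ell=\tfrac12\log N-O(\ell\log\log\log N),\qquad \eta\log N=2\ell\sqrt{\log\log N}.$$

By (9), for large $N$ the function $\Phi$ is within $N^{-1/2}$ of a polynomial $\Phi_1$ of degree $L_1$ on $\mathcal E_{\rho_0}$. By (12) and (14), $\Phi_1=\tilde O(N^{-1/2})$ on $I$. Hence $\Phi_1=\tilde O(\rho^{L_1}N^{-1/2})$ on $\mathcal E_\rho$. Dividing (14) by $h$ on the boundary gives the same bound for $u'$ on $\mathcal E_\rho$.

Bernstein's theorem now approximates $u'$ on $I$ by a polynomial of degree $L-1$, with error

$$\tilde O(\rho^{L_1-L}N^{-1/2})=o(N^{-1/2}),$$

because $\eta\ell/\log\log N\to\infty$. Taking real parts and integrating completes this step.

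*Step 3: calibration.* By Step 2 and (12), $e^{-u}=Q_0+\omega$, where $Q_0$ is a polynomial of degree at most $L$ and $\sup_I|\omega|=o(N^{-1/2})$. Write $\hat Q-Q_0=\sum_{l=0}^L\alpha_lp_l$, and put

$$\Gamma_{ll'}=\hat f(p_lp_{l'}/V_*),\qquad \chi_l=(\hat G-g)(p_l).$$

We have $\|p_l\|_{C^r}=\tilde O(1)$ and $f/V_*=e^ug$. Hence $\Gamma=\mathrm{Id}+\tilde O(N^{-1/2})$ in operator norm. Equations (7) become

$$(\Gamma\alpha)_l=\chi_l-(\hat f-f)(p_l/V)+\hat f(p_l\,\omega/V_*).$$

The second vector on the right has norm $\tilde O(n^{-1/2})$. By Cauchy–Schwarz, the third has norm at most $\|\Gamma\|^{1/2}\hat f(\omega^2/V_*)^{1/2}=o(N^{-1/2})$. Thus

$$|\alpha-\chi|=o(|\chi|+N^{-1/2}).$$

On $\Omega$ we have $|\chi|=\tilde O(N^{-1/2})$, so $\|\hat Q-1\|_{C^r}=\tilde O(N^{-1/2})$. The default rule after (8) is therefore not used, and $\Delta=\hat Q/V_*-1/V$ satisfies $\|\Delta\|_{C^r}=o(1)$. Moreover $\Delta f=ge^u(\sum_l\alpha_lp_l-\omega)$. Consequently

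$$\check a-a=(\hat f-f)(e/V)+\int e\,g\sum_l\chi_lp_l\,d\mu+(\hat f-f)(e\Delta)+\varrho,\tag{15}$$

where $|\varrho|=o(|\chi|+N^{-1/2})$ by Bessel's inequality.

Regard the first two terms of (15) as random vectors on the whole sample space. They are independent and centred. The first has second moment at most

$$\frac1{n-N}\int|e|^2\frac gV\,d\mu=(1+o(1))\frac{\Lambda_k}n.$$

Next, $\chi_0=0$, and $\chi_1,\dots,\chi_L$ are uncorrelated with variance $1/N$. So the second term has second moment at most $\psi_N(g)$. By (10), the last two terms, restricted to $\Omega$, have second moments $o(k/n)$ and $o(L/N)$. This proves (i).

*Proof of (ii). Step 1: a parametric family.* Now $p_l$ denotes the orthonormal polynomials of $g_0\,d\mu$. Let $L'=d$ if $q=0$, and $L'=\lfloor(q-\eta)\ell\rfloor$ otherwise. Put $\tau=N^{-1/2}\log N$. For $\beta\in[-\tau,\tau]^{L'}$, let $P_\beta=\sum_{l=1}^{L'}\beta_lp_l$ and define the density

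$$g_\beta\propto g_0e^{-P_\beta}\quad(q=0),\qquad g_\beta\propto\frac{g_0}{1+P_\beta}\quad(q\ge1).$$

Since $\|P_\beta\|_{C^s}=\tilde O(N^{-1/2})$, these densities belong to the stated neighbourhood for large $N$. Since $\int p_lg_0\,d\mu=0$ for $l\ge1$, we also have, uniformly,

$$g_\beta=g_0(1-P_\beta)+\tilde O(N^{-1}),\qquad \partial_{\beta_l}\log g_\beta=-p_l+\tilde O(N^{-1/2}).\tag{16}$$

We shall choose the $\theta_i$ so that the auxiliary data carry almost no information on $\beta$. Fix an interior point $\theta_0$ of $\Theta$. If $q=0$, let each $\theta_i$ be $\theta_0$ plus the vector of nonconstant coefficients of $P_\beta$. The auxiliary law is then free of $\beta$. Steps 2 and 3 treat $q\ge1$, that is, $r\le d$.

*Step 2: an algebraic bound.* Let $|P|_1$ denote the sum of the moduli of the coefficients of $P$. We claim that every real symmetric polynomial $P$ of degree at most $J$ in $r$ variables can be written

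$$P=\Psi(S),\qquad \deg\Psi\le J/q+C,\qquad |\Psi|_1\le C^{J+1}|P|_1,\tag{17}$$

with $\Psi$ real.

The $r$ consecutive power sums $S_q,\dots,S_d$ have no common complex zero except the origin. To see this, group the equal nonzero coordinates and use a Vandermonde determinant. By the Nullstellensatz, there is $J_0\ge d$ such that each monomial of degree $J_0$ is a combination of $S_q,\dots,S_d$ with homogeneous polynomial coefficients, which may be taken real.

Apply these finitely many identities repeatedly to all monomials of degree at least $J_0$. Each round lowers their degree in $x$ by at least $q$, raises their degree in $S$ by one, and multiplies $|\cdot|_1$ by at most $C$. After at most $J/q$ rounds,

$$P=\sum_{|\gamma|<J_0}x^\gamma\Psi_\gamma(S).$$

Now average over the permutations of $x$. Each of the finitely many symmetrized monomials is a fixed polynomial in $S_1,\dots,S_r$. This proves (17).

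*Step 3: hiding $\beta$.* Expand the following product and apply (17) to each elementary symmetric term:

$$\prod_{j=1}^r(1+P_\beta(x_j))=\Psi_\beta(S(x)),\qquad \Psi_\beta=1+\sum_{j=1}^r\Psi_{\beta,j},$$

where $\deg\Psi_{\beta,j}\le jL'/q+C$ and $|\Psi_{\beta,j}|_1\le(C^{L'}\tau)^j$.

We perturb and truncate a narrow Gaussian mixing law. Polyanskiy and Wu [14] used this device to obtain lower bounds of order $\log N/(N\log\log N)$ for Gaussian mixtures. Let $\sigma$ be the normal density with mean $\theta_0$ and covariance $\lambda^{-1}\mathrm{Id}$, where $\lambda=\log N\log\log N$. Put $\sigma_\beta=\Psi_\beta(-\partial)\sigma$. Integration by parts gives

$$\int_{\mathbb R^d}e^{\theta\cdot z}\sigma_\beta(\theta)\,d\theta=\Psi_\beta(z)H_0(z),\qquad H_0(z)=\int_{\mathbb R^d}e^{\theta\cdot z}\sigma(\theta)\,d\theta.\tag{18}$$

The Hermite polynomials satisfy $|\mathrm{He}_j(t)|\le(|t|+\sqrt j)^j$. With $y=\theta-\theta_0$, it follows that $|\partial^\gamma\sigma|\le\{\lambda(1+|y|)\}^{|\gamma|}\sigma$ for $|\gamma|\le\lambda$. Also,

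$$\log\big(C^{L'}\tau\lambda^{L'/q}\big)\le-\frac{\eta}{2q}\log N+O(\ell\log\log\log N)\le-c\,\ell\sqrt{\log\log N}.$$

Therefore

$$|\sigma_\beta/\sigma-1|\le e^{-c\ell\sqrt{\log\log N}}(1+|y|)^{C\ell}.$$

In particular, $\sigma_\beta>0$ on $\Theta$ for large $N$. Outside $\Theta$ we have $|y|\ge c$, and $\ell=o(\lambda)$. So restricting the first integral in (18) to $\Theta$ changes it by $O(e^{-c\lambda})$, uniformly for $z\in S(I^r)$.

Given $\beta$, draw the $\theta_i$ independently with density proportional to $c_{g_\beta}(\theta)^r\sigma_\beta(\theta)\mathbf 1_\Theta(\theta)$. An auxiliary sample then has density proportional to

$$\frac{g_0^{\otimes r}}{\Psi_\beta(S)}\int_\Theta e^{\theta\cdot S}\sigma_\beta(\theta)\,d\theta=g_0^{\otimes r}H_0(S)\{1+O(e^{-c\lambda})\}.$$

The law of all the auxiliary data is thus within $Cne^{-c\lambda}=o(1/N)$, in total variation, of a law that does not depend on $\beta$.

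*Step 4: the Bayes risk.* We may clip $\tilde g$ to $[B^{-1},B]$, so the loss is bounded. At a cost $o(1/N)$, we may then treat the auxiliary data as independent of $\beta$ and of the last sample.

Give the $\beta_l$ independent priors with density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. Each has Fisher information $\pi^2/\tau^2=o(N)$. By (16), the information matrix $\mathcal I(\beta)$ of one direct observation is $\mathrm{Id}+o(1)$ in operator norm. The matrix van Trees inequality (see [8]) gives, for every estimator $\hat\beta$,

$$\mathbb E(\hat\beta-\beta)(\hat\beta-\beta)^{\top}\succeq\{N\,\mathbb E\mathcal I(\beta)+\pi^2\tau^{-2}\mathrm{Id}\}^{-1}\succeq\frac{1-o(1)}N\,\mathrm{Id}.$$

Choose $\hat\beta$ so that $-g_0P_{\hat\beta}$ is the orthogonal projection of $\tilde g-g_0$ on the span of $g_0p_1,\dots,g_0p_{L'}$. By (16),

$$\|\tilde g-g_\beta\|\ge\|g_0(P_{\hat\beta}-P_\beta)\|-\tilde O(N^{-1}).$$

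Taking the trace against the Gram matrix of the $g_0p_l$, we find that the Bayes risk is at least

$$\frac{1-o(1)}N\sum_{l=1}^{L'}\int p_l^2g_0^2\,d\mu.$$

Since $L'/L\to1$, this is $(1-o(1))\psi_N(g_0)$. □

For an integer $s\ge1$ and $R>1$, let $\mathcal G(s,R)=\{g\in\mathcal G:\|g\|_{C^s}\le R\}$. Denote by $\mathcal R$ the minimax quadratic risk over $g\in\mathcal G(s,R)$ and $\theta_i\in\Theta$.

**Corollary 4.5.** *Assume (P).*

(i) *For every $r\ge1$,*

$$\mathcal R\asymp n^{-2s/(2s+1)}+\frac1N+(d+1-r)_+\frac{\log N}{N\log\log N}.$$

(ii) *If $r\le d$ and $n\ge N^{1+1/(2s)}$, then*

$$\mathcal R\sim(d+1-r)\,\frac{\log N}{2N\log\log N}\ \sup_{g\in\mathcal G(s,R)}\int_{-1}^1\frac{g(x)\,dx}{\pi\sqrt{1-x^2}}.$$

**Proof.** Take the Legendre basis and $k=\lfloor n^{1/(2s+1)}\rfloor$. Then $|e|^2\le k^2\le n$, and $b_k\le Ck^{-2s}$ by Jackson's theorem. Theorem 4.4 gives the upper bound in (i) and, with $g_0=1$, the lower bound $c(1+q\ell)/N$. For fixed $\theta_i$, the Kullback divergence between two laws of the data is at most $Cn\|g-g'\|^2$. The usual perturbations of the uniform density by disjoint bumps [17, Chapter 2] therefore give the lower bound $cn^{-2s/(2s+1)}$.

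In (ii), $n^{-2s/(2s+1)}\le1/N=o(\ell/N)$. For a weight $g$ that is positive almost everywhere on $I$, the measures $p_l^2g\,d\mu$ converge weakly to the arcsine law (see [12]). Hence

$$\frac{N\psi_N(g)}L\to\int_{-1}^1\frac{g(x)\,dx}{\pi\sqrt{1-x^2}}.$$

This convergence is uniform on $\mathcal G(s,R)$. Indeed, this class is precompact for the uniform norm, and the formula

$$\sum_{l=0}^Lp_l(x)^2=\max_{\deg P\le L}\frac{P(x)^2}{\int P^2g\,d\mu}$$

shows that the maps $g\mapsto N\psi_N(g)/L$ are equicontinuous. The upper bound follows.

For the lower bound, apply Theorem 4.4(ii) at $g_0=(1-t)g+t$, with $g\in\mathcal G(s,R)$ and $0<t<1$. For large $N$, the neighbourhood of $g_0$ lies in $\mathcal G(s,R)$. Let $t\to0$ and take the supremum over $g$. □

Each additional observation per sample thus lowers the factor $d+1-r$ by one. The logarithm disappears exactly when $r$ reaches $d+1$.

Our last result shows that the change of estimator was needed.

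**Proposition 4.6.** *Assume (P) with $d=1$, $\Theta=[-1,1]$, $g=1$ and all $\theta_i=0$. Use the cosine basis of $I$, with $k\to\infty$. For every fixed $r$, the risk of the projection estimator of [1], with the empirical likelihood maximized over slopes in $\Theta$, stays bounded away from zero.*

**Proof.** Let $\bar G$ be the fitted distribution, and put $\bar K(\theta)=\log\int e^{\theta x}d\bar G$. The fitted slope $\bar\theta_i$ maximizes $\theta\bar x_i-\bar K(\theta)$ over $\Theta$, where $\bar x_i$ is the mean of sample $i$. The Lagrange equations give to an observation $x$ the mass $1/\{n\bar W(x)\}$, where

$$\bar W(x)=\frac Nn+\frac rn\sum_{i<m}e^{\bar\theta_ix-\bar K(\bar\theta_i)}.$$

Suppose that the risk tends to zero along a subsequence. All limits below are in probability along it. Each cosine coefficient converges, so $\bar G\to\mu$ weakly. Hence $\bar K$ converges uniformly on $\Theta$ to the strongly convex function $K(\theta)=\log\int e^{\theta x}d\mu$.

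It follows that $\max_i|\bar\theta_i-\vartheta_i|\to0$, where $\vartheta_i$ maximizes $\theta\bar x_i-K(\theta)$ over $\Theta$. By the law of large numbers, $\bar W$ converges uniformly to

$$W_\infty(x)=\mathbb E\,e^{\vartheta_1x-K(\vartheta_1)}.$$

The pooled empirical measure tends to $\mu$, so $\bar G\to W_\infty^{-1}\mu$. This forces $W_\infty\equiv1$. But $\vartheta_1\ne0$ almost surely, so $W_\infty''>0$, a contradiction. □

## 5. Conclusions and perspectives

Under (3), information can be merged from any number of samples of any sizes, at an additional cost of order $\varepsilon_N^2$. This cost is unavoidable when the auxiliary samples are singletons. In the setting (P), the cost is known with its exact constant for every sample size $r$, whereas the empirical likelihood estimator can be inconsistent.

These results have three limitations. Assumption (3) excludes unbounded tilts and vanishing densities, which the theory for fixed $m$ can allow. The truncation index is not selected from the data. Both estimators involve a search over a large set, and we make no claim about computing time.

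We leave open the analogue of the factor $(d+1-r)_+$ for statistics $T$ that are not polynomial, and for designs in which $n$ grows faster than every power of $N$.
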